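# Diversity Maximization over Common Bases of Two Matroids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abbassi, Mirrokni and Thakur gave a 1/2-approximation for choosing diverse representatives from clusters of documents in a metric space, with a matroid constraint inside each cluster. We extend this guarantee, up to any fixed loss $\epsilon>0$, to the common bases of two arbitrary matroids. This setting allows exact quotas for the clusters together with a global matroid constraint. Our algorithm is deterministic and runs in polynomial time for fixed $\epsilon$. To our knowledge, no constant factor had been proved in this setting, and 1/2 is optimal in polynomial time if planted clique is hard.

We also obtain the ratio $1-\epsilon$: in polynomial time for distances of negative type, such as the generalized Jaccard distance, and in time $n^{O_\epsilon(\log n)}$ for every metric. The main tool is a pinning lemma. Fixing a constant number of elements of a near-optimal base makes all strong components of the exchange graph have small diameter, for every base that contains those elements.

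## 1. INTRODUCTION

A news aggregator groups articles into stories and has room for a few articles per story. The page should be varied, which is commonly measured by the sum of pairwise distances among the displayed articles. It must also obey editorial rules of two kinds:

- A *local* rule concerns one story. For example, every story gets exactly three articles, from three different publishers.
- A *global* rule concerns the whole page. For example, no article is repeated and no publisher appears more than twice.

Abbassi, Mirrokni and Thakur [1] model such rules by matroids. Their main result (Theorem 3.1 there) is that single-swap local search gives a 1/2-approximation under local rules, with an arbitrarily small loss when run in polynomial time. They also state, without a proof, that the argument adapts to a global matroid. It does not: with both kinds of rules, single-swap local search has no constant guarantee (Section 3.1).

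With both kinds of rules, the feasible pages are the *common bases* of two matroids. A partial solution need not extend to a full one, and changing one article can force every other article to change. We show that the problem can nevertheless be approximated as well as with one matroid.

### 1.1 Our Contributions

**Diversity maximization over common bases.** Consider two matroids on $n$ elements, given by independence oracles, and fix $\epsilon>0$. Theorem 3.1 gives deterministic algorithms with the following guarantees. They always return an exact common base.

| Distance | Ratio | Time | Constraints covered by the closest earlier work |
|---|---|---|---|
| any metric | $1/2-\epsilon$ | polynomial | one matroid, or one per cluster [1, 4] |
| negative type | $1-\epsilon$ | polynomial | common independent sets, with no size requirement [7] |
| any metric | $1-\epsilon$ | $n^{O_\epsilon(\log n)}$ | a cardinality bound [2] |

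All three guarantees apply to the clustered problem of [1] and to its global variant with distinct representatives. The second covers the generalized Jaccard distance used in [1].

Known lower bounds apply already to a cardinality bound. A polynomial-time ratio $1/2+\epsilon$ is impossible if planted clique is hard (see [4]). Under the Strongish Planted Clique Hypothesis, it is impossible even in time $n^{o(\log n)}$ [2]. For three matroids, deciding whether a common base exists is NP-hard. Our results are theoretical: the exponent of the running time is $(1/\epsilon)^{O(1/\epsilon^2)}$ in the first two rows.

**Preprocessing by pinning.** We cut a long exchange cycle into a constant number of segments and close each segment with a short return path. Such paths need not exist. We prove that they exist for all bases at once after a constant number of suitable elements are fixed, at a small cost in the optimum.

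**Organization.** Section 2 defines the problems. Section 3 gives the algorithm and the main theorem, and Section 3.1 applies it to clusters. Section 4 proves the pinning lemma. The appendix contains a sampling lemma.

### 1.2 More Related Work

**Diversity maximization.** Hassin, Rubinstein and Tamir [11] obtained the ratio 1/2 under a cardinality bound. Borodin et al. [4], independently of [1], obtained it for one matroid. Cevallos, Eisenbrand and Zenklusen [6, 7] gave approximation schemes for negative type. Their exchanges for matroid intersection may shrink the solution, so they do not preserve exact quotas. The inequalities that finish our analysis in the first two rows of the table come from these papers. Other work treats coresets [5], speed and privacy [17], and diversity measured only inside clusters [18].

**Common bases.** Chekuri et al. [8] study monotone submodular maximization over common bases, and rule out a constant factor under complexity assumptions. Our results show that diversity behaves differently. They too extract feasible exchanges from closed walks. Cutting long exchanges into pieces follows Lee, Sviridenko and Vondrák [13].

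**Other tools.** Our blocks are a form of the Dulmage–Mendelsohn decomposition (see [14]). Finding a thin distance layer is a standard device in matroid intersection [9] and directed cut problems [16]. Local search on a modified objective is known as non-oblivious local search (see [10]). Guessing a logarithmic sample of the optimum is used in [2, 3], and we draw the sample by sensitivity sampling [12].

## 2. PRELIMINARIES

### 2.1 Diversity Maximization Problems

**Distance and diversity.** Let $E$ be a set of $n$ elements. A *distance* is a symmetric function $\ell:E\times E\to\mathbb Q_{\ge0}$ with $\ell(u,u)=0$. Write
$$\ell(S,T)=\sum_{u\in S}\sum_{v\in T}\ell(u,v),\qquad \operatorname{div}(S)=\ell(S,S).$$
For a function $w$ on $E$, write $w(S)=\sum_{u\in S}w(u)$.

The distance is a *metric* if it satisfies the triangle inequality; distinct elements may be at distance zero. It is of *negative type* if $\sum_{u,v}x_ux_v\ell(u,v)\le0$ whenever $\sum_u x_u=0$. The Jaccard distance is of negative type (see [7]). So is the generalized Jaccard distance with rational weights, since scaling the weights to integers and duplicating topics turns it into an ordinary Jaccard distance.

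Throughout, $\ell$ is a metric or is of negative type. In both cases $\ell(u,v)\le2\ell(u,a)+2\ell(v,a)$; for negative type, use the coefficients $1,1,-2$. Summing over $u\in I$, $v\in J$ and $a\in A$ gives
$$|A|\,\ell(I,J)\le 2|J|\,\ell(I,A)+2|I|\,\ell(J,A).\tag{1}$$
For a metric, (1) holds without the factors 2.

**Diversity Maximization over Common Bases.** We are given matroids $\mathcal M_1,\mathcal M_2$ of rank $r$ on $E$, whose family $\mathcal B$ of common bases is nonempty. The goal is to find $B\in\mathcal B$ of maximum diversity. We denote this maximum by OPT.

**Clustered problems.** We are given possibly overlapping clusters $C_1,\dots,C_k$ of documents, a number $p$, and a matroid $\mathcal M$.

- The *local problem* asks for sets $R_i\subseteq C_i$ of size $p$, each independent in $\mathcal M$, maximizing the sum of distances among all $kp$ representatives. As in the algorithm and proof of [1], a document counts once for each cluster it represents.
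- The *global problem* also requires the $R_i$ to be disjoint and their union to be independent in a second matroid $\mathcal N$. The global variant of [1], with distinct representatives, is the case $\mathcal N=\mathcal M$.

### 2.2 Exchange Graphs

For $Z\subseteq E$, let $\mathcal B_Z=\{B\in\mathcal B:Z\subseteq B\}$. We say that the elements of $Z$ are *pinned*. For $A\in\mathcal B_Z$, the *exchange graph* $G_Z(A)$ has vertex set $E\setminus Z$. For $u\in A\setminus Z$ and $v\notin A$, it has

- the arc $u\to v$ if $A-u+v$ is a base of $\mathcal M_1$;
- the arc $v\to u$ if $A-u+v$ is a base of $\mathcal M_2$.

We use three classical facts [15]. First, a maximum-weight common base can be found in polynomial time, also with elements forced in or out. Second (Edmonds), the intersection of the two base polytopes is the convex hull of the common bases. Third (Brualdi), for bases $A,B$ of a matroid there is a bijection $\pi:A\setminus B\to B\setminus A$ such that each $A-u+\pi(u)$ is a base.

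**PROPOSITION 2.1.** *Let $A\in\mathcal B_Z$.*

1. *For each $B\in\mathcal B_Z$, the set $A\triangle B$ is partitioned by directed cycles of $G_Z(A)$.*
2. *Let $W$ be a closed walk in $G_Z(A)$ with $m\ge1$ visits to $A$. There is a random $B\in\mathcal B_Z$ such that, for every $e\in E$, the probability that $e\in A\triangle B$ is the number of visits of $W$ to $e$ divided by $m$.*

PROOF. For part 1, combine the Brualdi bijections of the two matroids. For part 2, write $W=u_1v_1\cdots u_mv_mu_1$ and let
$$x=\chi_A+\frac1m\sum_{i=1}^m(\chi_{v_i}-\chi_{u_i}).$$
This vector is the average of the $\mathcal M_1$-bases $A-u_i+v_i$. It is also the average of the $\mathcal M_2$-bases $A-u_{i+1}+v_i$, with indices modulo $m$. Hence it is a convex combination of common bases. These contain $Z$, since $x$ equals 1 on $Z$. □

## 3. DIVERSITY MAXIMIZATION OVER COMMON BASES

The algorithm tries every small pinned set $Z$ and runs a local search in $\mathcal B_Z$. The search has an accuracy parameter $\gamma\in(0,1/2]$ and a *guide* $h:E\to\mathbb Q_{\ge0}$. It increases
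$$f(A)=\operatorname{div}(A)+2h(A).$$
The polynomial-time algorithms use $h=0$.

For the current base $A$, define $c_A(e)=\ell(e,A)+h(e)$ and
$$g(e)=\begin{cases}(1-\gamma)\,c_A(e)&\text{if }e\notin A,\\-(1+\gamma)\,c_A(e)&\text{if }e\in A.\end{cases}$$
The *gain* $g(W)$ of a closed walk is the sum of $g$ over its visits. The walk is *short* if it makes at most $\gamma r/2$ visits to $A$. We call $A$ *stable* if every short closed walk in $G_Z(A)$ has gain at most $\gamma c_A(A)/r$.

> **Local search with pinned elements**
>
> **Input:** $\gamma$, $h$, and a set $Z$ with $\mathcal B_Z\neq\emptyset$.
>
> **Output:** A stable base $A\in\mathcal B_Z$.
>
> **Initialize:** For all $u,v\in E$, possibly equal, find a base in $\mathcal B_{Z\cup\{u,v\}}$ if one exists. Let $A$ be the one with the largest $f$.
>
> **While** some short closed walk $W$ has $g(W)>\gamma c_A(A)/r$: replace $A$ by a base $A'\in\mathcal B_Z$ that maximizes $g(A\triangle A')$ subject to $A\triangle A'\subseteq V(W)$.

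**Approximation Factor.** The following is our main result. Running times omit a factor polynomial in the encoding length of the distances.

**THEOREM 3.1.** *Let $0<\epsilon<1/2$. There is $c(\epsilon)=(1/\epsilon)^{O(1/\epsilon^2)}$ such that, given independence oracles for two matroids with a common base, one can deterministically find a common base $A$ with*

- *(a) $\operatorname{div}(A)\ge(\frac12-\epsilon)\,\mathrm{OPT}$ in time $n^{c(\epsilon)}$, if $\ell$ is a metric;*
- *(b) $\operatorname{div}(A)\ge(1-\epsilon)\,\mathrm{OPT}$ in time $n^{c(\epsilon)}$, if $\ell$ is of negative type;*
- *(c) $\operatorname{div}(A)\ge(1-\epsilon)\,\mathrm{OPT}$ in time $n^{c(\epsilon)+O(\epsilon^{-2}\log n)}$, if $\ell$ is a metric.*

We first show that every step makes progress.

**LEMMA 3.2.** *Each step satisfies $f(A')>(1+\gamma/r^2)f(A)$.*

PROOF. Let $I=A'\setminus A$ and $J=A\setminus A'$. Since $W$ is short, $|I|=|J|\le\gamma r/2$. By (1), $\ell(I,J)\le\gamma c_A(I)+\gamma c_A(J)$. Therefore
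$$f(A')-f(A)=2c_A(I)-2c_A(J)+\operatorname{div}(I)+\operatorname{div}(J)-2\ell(I,J)\ge2g(A\triangle A').$$
The random base of Proposition 2.1(2) differs from $A$ only on $V(W)$. The expectation of $g(A\triangle B)$ is $g(W)/m\ge g(W)/r$. Thus $g(A\triangle A')>\gamma c_A(A)/r^2$. Finally, $2c_A(A)\ge f(A)$. □

Next, a stable base is good whenever cheap return paths exist.

**LEMMA 3.3.** *Let $r\ge4/\gamma$ and $\kappa\ge0$, and let $A\in\mathcal B_Z$ be stable. Suppose that for all $x,y$ in the same strong component of $G_Z(A)$, some path $P$ from $x$ to $y$ has $|P\cap A|\le\gamma r/4$ and $c_A(P\cap A)\le\kappa$. Then every $B\in\mathcal B_Z$ satisfies*
$$(1-\gamma)\,c_A(B)\le(1+2\gamma)\,c_A(A)+24\kappa/\gamma.$$

PROOF. Let $s=\lfloor\gamma r/4\rfloor$, so $s\ge\max\{1,\gamma r/8\}$. Partition $A\triangle B$ into directed cycles. Keep every cycle with at most $s$ vertices in $A$. Cut a cycle with $m>s$ vertices in $A$ into $\lceil m/s\rceil\le2m/s$ vertex-disjoint segments. Each segment starts in $A$, ends outside $A$, and has at most $s$ vertices in $A$. There are at most $2r/s\le16/\gamma$ segments in total.

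The two ends of a segment lie in one strong component. Close the segment with a path $P$ from its last vertex to its first, as in the hypothesis. The resulting closed walk is short. Since $g\ge0$ outside $A$, closing the segment lowers its gain by at most $(1+\gamma)\kappa\le3\kappa/2$.

We now have at most $r$ short closed walks. By stability, their total gain is at most $\gamma c_A(A)$. Hence
$$g(A\triangle B)\le\gamma c_A(A)+24\kappa/\gamma.$$
The left side equals $(1-\gamma)c_A(B\setminus A)-(1+\gamma)c_A(A\setminus B)$, which is at least $(1-\gamma)c_A(B)-(1+\gamma)c_A(A)$. □

The next proposition supplies the return paths. It is proved in Section 4.

**PROPOSITION 3.4.** *Let $1/\gamma\ge2$ be an integer, $r\ge8$ and $\mathrm{OPT}>0$. Put $\nu=1200/\gamma^2$ and $q=8\nu^2(12\nu^2)^{2\nu}$. There are a set $Z$ with $|Z|\le q$ and a base $O'\in\mathcal B_Z$ with these properties.*

1. *$\operatorname{div}(O')\ge(1-\gamma)\,\mathrm{OPT}$.*
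2. *$\ell(A,B)\le400\,\mathrm{OPT}$ for all $A,B\in\mathcal B_Z$.*
3. *For every $A\in\mathcal B_Z$ and all $x,y$ in the same strong component of $G_Z(A)$, some path $P$ from $x$ to $y$ has $|P\cap A|\le\gamma r/4$ and $\ell(P\cap A,B)\le\gamma^2\,\mathrm{OPT}$ for all $B\in\mathcal B_Z$.*

For part (c) we also need a guide that approximates the distances to $O'$. The following lemma is proved in the appendix.

**LEMMA 3.5.** *In time $n^{O(\gamma^{-2}\log n)}$ one can list a family $\mathcal H$ of guides with the following property. For every $r$-element set $O$ with $\operatorname{div}(O)>0$, some $h\in\mathcal H$ satisfies $|h(u)-\ell(u,O)|\le\gamma\,\ell(u,O)$ for all $u\in E$.*

PROOF OF THEOREM 3.1. Let $\gamma=1/\lceil2100/\epsilon\rceil$. If $r<4/\gamma$, enumerate all common bases. Otherwise, run the local search for every $Z$ with $|Z|\le q$ and $\mathcal B_Z\ne\emptyset$. Use $h=0$ for (a) and (b), and try every $h\in\mathcal H$ for (c). Return the output of largest diversity.

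We may assume $\mathrm{OPT}>0$. Take $Z$ and $O'$ from Proposition 3.4.

*Parts (a) and (b).* Let $A$ be the output for this $Z$ and $h=0$. Lemma 3.3, with $B=O'$ and $\kappa=\gamma^2\mathrm{OPT}$, gives
$$(1-\gamma)\,\ell(O',A)\le(1+2\gamma)\operatorname{div}(A)+24\gamma\,\mathrm{OPT}.$$
Since $\ell(O',A)\le400\,\mathrm{OPT}$ and $\operatorname{div}(A)\le\mathrm{OPT}$, we get
$$\operatorname{div}(A)\ge\ell(O',A)-426\gamma\,\mathrm{OPT}.\tag{2}$$

For a metric, the metric form of (1) with $I=J=O'$ gives $\ell(O',A)\ge\operatorname{div}(O')/2$. Then (2) yields $\operatorname{div}(A)\ge(\frac12-427\gamma)\mathrm{OPT}$.

For negative type, the vector $\chi_A-\chi_{O'}$ gives $2\ell(O',A)\ge\operatorname{div}(A)+\operatorname{div}(O')$. Then (2) yields $\operatorname{div}(A)\ge(1-853\gamma)\mathrm{OPT}$.

*Part (c).* Let $h$ be the guide that Lemma 3.5 provides for $O'$, and let $A$ be the output for $Z$ and $h$. Now $c_A(u)\le\ell(u,A)+2\ell(u,O')$, so Lemma 3.3 applies with $\kappa=3\gamma^2\mathrm{OPT}$. It gives
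$$(1-\gamma)\big[\ell(O',A)+(1-\gamma)\operatorname{div}(O')\big]\le(1+2\gamma)\big[\operatorname{div}(A)+(1+\gamma)\ell(O',A)\big]+72\gamma\,\mathrm{OPT}.$$
The two coefficients of $\ell(O',A)$ differ by at most $5\gamma$, and $\ell(O',A)\le400\,\mathrm{OPT}$. Hence
$$(1-2\gamma)\operatorname{div}(O')\le(1+2\gamma)\operatorname{div}(A)+2072\gamma\,\mathrm{OPT}.$$
Thus $\operatorname{div}(A)\ge(1-2077\gamma)\mathrm{OPT}$.

*Running time.* The initial value of $f$ is at least $2\ell(u,v)$ and at least $2h(u)$, for all $u,v$ that lie together in a base of $\mathcal B_Z$. It is therefore within a factor $2r^2$ of the maximum of $f$ on $\mathcal B_Z$. By Lemma 3.2 there are $O(\gamma^{-1}r^2\log r)$ steps.

A short closed walk of maximum gain is found by dynamic programming over the endpoints and the number of arcs. The base $A'$ is found by weighted matroid intersection, because $g(A\triangle A')$ is affine in $\chi_{A'}$. So each run takes polynomial time. There are at most $(n+1)^q$ choices of $Z$, and $q=(1/\epsilon)^{O(1/\epsilon^2)}$. □

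### 3.1 Clusters and Global Matroid Constraints

**COROLLARY 3.6.** *The three guarantees of Theorem 3.1 hold for feasible instances of the local and global clustered problems, with $n=\sum_i|C_i|$. They also hold for maximizing diversity over the common independent sets of two matroids.*

PROOF. Let $E=\{(i,d):d\in C_i\}$, with distances inherited from the documents. Duplicating points preserves both the triangle inequality and negative type. Let $\mathcal M_1$ be the direct sum of the restrictions of $\mathcal M$ to the clusters, each truncated to rank $p$.

For the local problem, let $\mathcal M_2$ be uniform of rank $kp$. For the global problem, obtain $\mathcal M_2$ from $\mathcal N$ by making the copies of each document parallel and truncating to rank $kp$. In both cases, the common bases are exactly the feasible solutions.

For common independent sets, try every size and truncate both matroids to that size. □

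**Why single swaps fail.** Let $p=1$ and $C_i=\{a_i,b_i\}$ for $i=1,\dots,k$. Globally, allow one document from each category $\{a_i,b_{i+1}\}$, with indices modulo $k$. Choosing $a_i$ forces $a_{i+1}$. So the only solutions are $\{a_1,\dots,a_k\}$ and $\{b_1,\dots,b_k\}$.

Put $a_2,\dots,a_k$ at one point, at distance 2 from $a_1$. Let all remaining distances between distinct documents be 1. This is a metric. The first solution contains a farthest pair and admits no exchange of fewer than $k$ documents. Its diversity is $4(k-1)$, while that of the second is $k(k-1)$. Hence the adaptation proposed in Section 3.1 of [1] has no constant guarantee. The example does not affect the local problem or the problem with one matroid.

## 4. PREPROCESSING BY PINNING

In Sections 4.1 and 4.2, fix a set $Z_0$ and weights $w:E\to\mathbb R_{\ge0}$ such that
$$w(B)\le1\quad\text{for all }B\in\mathcal B_{Z_0}.$$
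Every pinned set $Z$ considered there contains $Z_0$ and has $\mathcal B_Z\ne\emptyset$.

The *length* of a path $P$ in $G_Z(A)$ is $w(P\cap A)$. Endpoints are included, and a single vertex counts as a path. The *width* of $G_Z(A)$ is the largest shortest-path length from $x$ to $y$, over all $x,y$ in a common strong component.

### 4.1 Blocks and Thin Layers

**LEMMA 4.1.** *The strong components of $G_Z(A)$ are the same for all $A\in\mathcal B_Z$; call them the blocks of $Z$. If a base $B_K\in\mathcal B_Z$ is chosen for each block $K$, then $Z\cup\bigcup_K(B_K\cap K)\in\mathcal B_Z$.*

PROOF. Let $\rho_1,\rho_2$ be the rank functions. Call $X\subseteq E\setminus Z$ *closed* if no arc leaves it. By considering fundamental circuits, $X$ is closed exactly when both of the following hold:

- $A\setminus X$ spans $E\setminus X$ in $\mathcal M_1$;
- $(A\cap X)\cup Z$ spans $X\cup Z$ in $\mathcal M_2$.

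These two subsets of $A$ are independent, and their sizes add up to $r+|Z|$. So $X$ is closed exactly when
$$\rho_1(E\setminus X)+\rho_2(X\cup Z)=r+|Z|.$$
This condition does not involve $A$. The closed sets determine the strong components, which proves the first claim.

Let $X$ be closed and $A,B\in\mathcal B_Z$. Both $A\setminus X$ and $B\setminus X$ are $\mathcal M_1$-bases of $E\setminus X$. Both $(A\cap X)\cup Z$ and $(B\cap X)\cup Z$ are $\mathcal M_2$-bases of $X\cup Z$. Hence $(A\cap X)\cup(B\setminus X)\in\mathcal B_Z$. To get the second claim, order the blocks so that the union of every prefix is closed, and apply this observation to the prefixes in turn. □

For $X\subseteq E\setminus Z$ and $t>0$, define
$$\varphi_Z(X)=\max_{B\in\mathcal B_Z}w(B\cap X),\qquad \Phi_t(Z)=\sum_{\text{blocks }K\text{ of }Z}\big(\varphi_Z(K)-t\big)_+,$$
where $a_+=\max\{a,0\}$. By Lemma 4.1, $\varphi_Z$ is additive over blocks. Therefore $0\le\Phi_t(Z)\le1$.

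*Pinning more elements never increases $\Phi_t$.* Indeed, let $Z\subseteq Z'$ and $A\in\mathcal B_{Z'}$. Then $G_{Z'}(A)$ is an induced subgraph of $G_Z(A)$, so each block of $Z'$ lies in a block of $Z$. For a block $K$ of $Z$, the blocks $K'\subseteq K$ of $Z'$ satisfy
$$\sum_{K'}\varphi_{Z'}(K')=\varphi_{Z'}(K\setminus Z')\le\varphi_Z(K).$$
The function $a\mapsto(a-t)_+$ is nondecreasing and superadditive for $a\ge0$. So these blocks together contribute no more than $K$ did.

**LEMMA 4.2.** *If $G_Z(A)$ has width greater than $3t$, there is $L\subseteq A\setminus Z$ with $|L|\le1/t$ and $\Phi_t(Z\cup L)\le\Phi_t(Z)-t$.*

PROOF. Choose $x,y$ in a block $K$ such that a shortest path $P$ from $x$ to $y$ has length $\Lambda>3t$. This path lies in $K$, so $\varphi_Z(K)>3t$.

For $v\in K$, let $\beta(v)$ be the shortest-path length from $x$ to $v$. Let $\alpha(v)=\beta(v)-w(v)$ if $v\in A$, and $\alpha(v)=\beta(v)$ otherwise. Every arc $v\to v'$ within $K$ satisfies $\alpha(v')\le\beta(v)$.

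The intervals $[\alpha(v),\beta(v))$ have total length at most $w(A)\le1$. So some $\tau\in[t,2t]$ lies in at most $1/t$ of them. Partition $K$ into
$$X=\{v:\beta(v)\le\tau\},\qquad L=\{v:\alpha(v)\le\tau<\beta(v)\},\qquad Y=\{v:\alpha(v)>\tau\}.$$
Then $L\subseteq A$ and $|L|\le1/t$. No arc goes from $X$ to $Y$, so each of $X$ and $Y$ is a union of blocks of $Z'=Z\cup L$.

Put $a=\varphi_{Z'}(X)$ and $b=\varphi_{Z'}(Y)$. By additivity, and because every base in $\mathcal B_{Z'}$ contains $L$,
$$a+b+w(L)\le\varphi_Z(K).$$
The intervals of the vertices of $P$ partition $[0,\Lambda)$. Those from $X\cup L$ cover $[0,\tau]$, and those from $L\cup Y$ cover $[\tau,\Lambda)$. Since $A\in\mathcal B_{Z'}$, it follows that
$$a+w(L)\ge t,\qquad b+w(L)\ge t.$$
Hence each of $0$, $a-t$, $b-t$ and $a+b-2t$ is at most $\varphi_Z(K)-2t$. That is,
$$(a-t)_++(b-t)_+\le\big(\varphi_Z(K)-t\big)-t.$$
By superadditivity, the left side bounds the contribution of the new blocks inside $K$. The contributions of the other blocks do not increase. □

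### 4.2 The Pinning Lemma

Lemma 4.2 suggests pinning $L$ whenever some base has large width. The difficulty is that the optimum need not contain $L$. We therefore move the optimum towards $L$, one element at a time. If a move is expensive, then the current base itself has large width, and we pin one of its own layers instead. Rapidly increasing thresholds ensure that this progress pays for the moves already made.

**LEMMA 4.3 (Pinning).** *Let $\nu\ge2$ be an integer, $\delta=1/\nu$, and $O\in\mathcal B_{Z_0}$. There are $Z\supseteq Z_0$ and $O'\in\mathcal B_Z$ such that*
$$|Z\setminus Z_0|\le4\nu^2(12\nu^2)^{2\nu},\qquad w(O\setminus O')\le\delta,$$
*and $G_Z(A)$ has width at most $3\delta$ for every $A\in\mathcal B_Z$.*

PROOF. Let $\eta=\delta^2/12$ and $t_j=\delta\eta^{\nu+1-j}$ for $j=1,\dots,\nu+1$. Thus $t_{\nu+1}=\delta$. Start with $Z=Z_0$ and $O'=O$. We maintain $O'\in\mathcal B_Z$.

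While some $A\in\mathcal B_Z$ has an exchange graph of width greater than $3\delta$, perform the following *round*. Apply Lemma 4.2 to $A$ with $t=\delta$, obtaining $L=\{x_1,\dots,x_m\}\subseteq A$ with $m\le\nu$. Process $j=1,\dots,m$ in order. At step $j$, both $A$ and the current $O'$ contain $Z_j=Z\cup\{x_1,\dots,x_{j-1}\}$. There are two cases.

- *The width of $G_{Z_j}(O')$ exceeds $3t_j$.* Apply Lemma 4.2 to this graph with $t=t_j$, obtaining $L'\subseteq O'$. Replace $Z$ by $Z_j\cup L'$ and end the round. We say that the round has *type $j$*.

- *The width is at most $3t_j$.* If $x_j\in O'$, do nothing. Otherwise $x_j\in A\triangle O'$. By Proposition 2.1(1), $x_j$ has an out-neighbor in its own strong component of $G_{Z_j}(O')$. A shortest path from that neighbor back to $x_j$ gives a cycle through $x_j$ whose vertices in $O'$ weigh at most $3t_j$. By Proposition 2.1(2), some $O''\in\mathcal B_{Z_j}$ contains $x_j$ and differs from $O'$ only on this cycle. Then $w(O'\setminus O'')\le3t_j$. Replace $O'$ by $O''$.

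If all $m$ steps fall in the second case, then $L\subseteq O'$. Replace $Z$ by $Z\cup L$, and say that the round has type $\nu+1$.

A round of type $j$ lowers $\Phi_{t_j}(Z)$ by at least $t_j$. No round raises any of these potentials. So there are at most $1/t_j$ rounds of type $j$. In particular the process ends, and the width condition then holds.

In a round of type $j$, the total weight removed from $O'$ is at most $3\sum_{i<j}t_i\le6\eta t_j$. Every element of the final $O\setminus O'$ was removed at some step. Hence
$$w(O\setminus O')\le6\eta(\nu+1)\le\delta.$$
There are at most $\sum_j1/t_j\le2/t_1$ rounds, and each pins at most $\nu+1/t_1\le2/t_1$ elements. The total is at most $4/t_1^2=4\nu^2(12\nu^2)^{2\nu}$. □

### 4.3 Choosing the Weights

A few outliers may carry most of the diversity, so the weights must reflect distances. They must also be bounded on every base, although some bases may lie arbitrarily far from the optimum. We pin twice. The first application excludes those distant bases.

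PROOF OF PROPOSITION 3.4. Let $\delta=1/\nu=\gamma^2/1200$. We use the inequality
$$\operatorname{div}(T)\ge\operatorname{div}(S)-2\ell(S\setminus T,S),\tag{3}$$
which holds for all sets $S,T$.

*First application.* Let $O$ be an optimal base, and define
$$w_1(u)=\frac1{2r}+\mathbf 1[u\in O]\,\frac{\ell(u,O)}{2\,\mathrm{OPT}}.$$
Every common base has weight at most 1. Lemma 4.3, with $Z_0=\emptyset$, gives a set $Z_1$ and a base $O_1\in\mathcal B_{Z_1}$. By (3), $\operatorname{div}(O_1)\ge(1-4\delta)\mathrm{OPT}$.

Let $A^*$ maximize diversity in $\mathcal B_{Z_1}$. By Lemma 3.2, it is stable for the guide $0$ and the accuracy parameter $1/2$. A path of $w_1$-length at most $3\delta$ has at most $6\delta r\le r/8$ vertices in $A^*$. So Lemma 3.3 applies with accuracy $1/2$ and the trivial bound $\kappa=\operatorname{div}(A^*)$. It gives $\frac12\ell(B,A^*)\le50\operatorname{div}(A^*)$, and thus
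$$\ell(B,A^*)\le100\,\mathrm{OPT}\quad\text{for all }B\in\mathcal B_{Z_1}.\tag{4}$$

*Second application.* Define
$$w_2(u)=\frac1{2r}+\frac{\ell(u,A^*)}{200\,\mathrm{OPT}}.$$
By (4), $w_2(B)\le1$ on $\mathcal B_{Z_1}$. By (1) and (4), every $u\in E$ and $B\in\mathcal B_{Z_1}$ satisfy
$$\ell(u,B)\le2\ell(u,A^*)+\frac2r\,\ell(B,A^*)\le400\,\mathrm{OPT}\cdot w_2(u).\tag{5}$$
Apply Lemma 4.3 to $A^*$, with weights $w_2$ and initial pinned set $Z_1$. This gives $Z\supseteq Z_1$ and $O'\in\mathcal B_Z$. The two applications together pin at most $q$ elements.

By (3),
$$\operatorname{div}(O')\ge\operatorname{div}(A^*)-400\delta\,\mathrm{OPT}\ge(1-404\delta)\,\mathrm{OPT},$$
which proves property 1. Summing (5) over $u\in A$ proves property 2. For property 3, take a path with $w_2(P\cap A)\le3\delta$. Then $|P\cap A|\le6\delta r\le\gamma r/4$, and (5) gives $\ell(P\cap A,B)\le1200\delta\,\mathrm{OPT}=\gamma^2\mathrm{OPT}$. □

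## 5. CONCLUSION

For every fixed $\epsilon>0$, metric diversity over the common bases of two matroids has a polynomial-time $(1/2-\epsilon)$-approximation. The ratio becomes $1-\epsilon$ for distances of negative type, or for any metric in quasi-polynomial time. These results cover clustered selection with local and global matroid constraints together. Two questions remain open. Can the number of pinned elements be made polynomial in $1/\epsilon$? Does a similar lemma hold for perfect matchings in non-bipartite graphs?

## APPENDIX

### A. A SMALL FAMILY OF GUIDES

PROOF OF LEMMA 3.5. Let $T=\lceil61\gamma^{-2}\ln(2n)\rceil$. Let $\mathcal H$ consist of all functions
$$h(u)=\frac1T\sum_{i=1}^T\frac{S}{\sigma_i}\,\ell(u,v_i),$$
where $v_i\in E$ and $S,\sigma_i\in\{1,\dots,11r\}$. There are $n^{O(T)}$ such functions.

Given $O$, set $\sigma(v)=2+\lceil8r\,\ell(v,O)/\operatorname{div}(O)\rceil$ for $v\in O$, and let $S=\sigma(O)\le11r$. Fix $u\in E$. Inequality (1), with $I=J=O$ and $A=\{u\}$, gives $\operatorname{div}(O)\le4r\,\ell(u,O)$. A second use of (1) then gives, for every $v\in O$,
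$$r\,\ell(u,v)\le2\ell(u,O)+2\ell(v,O)\le\sigma(v)\,\ell(u,O).$$

Draw $v_1,\dots,v_T$ independently from $O$ with probabilities $\sigma(v)/S$, and put $\sigma_i=\sigma(v_i)$. Each term $S\ell(u,v_i)/\sigma_i$ has mean $\ell(u,O)$ and lies in $[0,11\ell(u,O)]$. By Hoeffding's inequality,
$$\Pr\big[\,|h(u)-\ell(u,O)|>\gamma\,\ell(u,O)\big]\le2e^{-2T\gamma^2/121}<1/n.$$
A union bound over $u\in E$ shows that some $h\in\mathcal H$ has the required property. □
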